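# Structural Changes in Ising Models are Easiest to Detect at the Critical Temperature: Sharp Minimax Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two datasets are drawn from unknown Ising models on $p$ nodes, with degrees at most $d$ and edge weights of magnitude in $[\alpha,\beta]$. We must decide whether the two graphs agree or differ in at least $\Delta$ edges. Weak couplings make this hard, and so do strong ones. We ask at which temperature it is easiest. For growing $d=p^{o(1)}$, weights of order $1/d$ that are not pinned to one magnitude, and a polynomial range of $\Delta$, we show that the minimax sample complexity is asymptotic to**

$$\frac{2\big(\sqrt{2\log p}-\sqrt{\log\Delta}\big)^2}{\alpha^2(1-m^2)^2},$$

**where $m$ is the Curie–Weiss magnetisation at inverse temperature $\beta d$. The cost is least exactly at the critical point $\alpha\sim\beta\sim1/d$, where one changed edge takes $(4+o(1))d^2\log p$ samples. We also find the sharp constant for structure learning. The ratio of the two costs does not depend on the temperature, and equals $3/2+\sqrt2$ for small changes.**

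***Keywords*—Ising Models, Two-Sample Testing, Change Detection, Sharp Thresholds, Criticality**

## I. Introduction

Structural change detection asks whether two datasets come from Markov random fields with the same graph. Gangrade, Nazer and Saligrama [1]–[3] studied its minimax sample complexity for degree-bounded Ising models and found two obstructions. At high temperature an edge is too faint to see. At low temperature its endpoints are frozen by their other neighbours.

With all weights of magnitude $\lambda$, the two lower bounds of [1] cross near $\lambda=\log d/d$. Optimising the parameters there gives a floor of order $(d^2/\log^2d)\log p$ [1, Sec. III-A and Fig. 1]. The later bounds of [3] also give $d^2\log p$ only up to logarithms. These calculations locate the weakest point of a lower bound, and leave open where the problem itself is easiest. Orders of magnitude cannot decide this, since every coupling of order $1/d$ turns out to cost $\Theta(d^2\log p)$ samples. One needs the leading constant.

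We are not aware of earlier work that provides it. For structure learning in this regime, Santhanam and Wainwright [4] give a lower bound of order $d^2\log p$ and an upper bound of order $d^3\log p$. The guarantees for two-sample methods such as [5]–[7] involve constants that depend on the underlying laws. Links between criticality and inference have been proposed in physics [8], although the best temperature for a particular method need not be the critical one [9].

In this paper we determine the constant over all graphs of degree at most $d$ and all sign patterns. The worst-case information about an edge is $(1-m^2)^2$ per sample, where $m$ is the mean-field magnetisation. It follows that the sample complexity has its minimum at the mean-field critical point.

Several ingredients are borrowed. The dependence on $\Delta$ is that of Gaussian sparse detection [10], [11] and variable selection [12]. Our edge statistic is a product of regression residuals, as in [13], [14]. Lemma 4 is a mean-field bound in the spirit of [15], proved with a residual estimate of the kind used in [16].

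The main difficulty lies in the regressions. With $\Theta(d^2\log p)$ samples, their errors bias the edge statistic by as much as an edge would. We show that they can be fitted jointly so that this happens for only a few pairs at each node, and then remove the remaining bias by refitting.

*Notation:* Limits are taken as $p\to\infty$. Constants $c,C$ and the symbols $O,o$ may depend on fixed numbers, such as $a,b,\rho,s$ below, but are uniform over models and nodes. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm and $\|\cdot\|=\|\cdot\|_2$. For a matrix, $\|\cdot\|$ is the operator norm. We write $\partial u$ for the neighbourhood of $u$, and $X_{-u}$ for all spins other than $X_u$.

## II. Problem Statement and Definitions

### A. Ising Models

For a symmetric matrix $\theta$ with zero diagonal, let

$$P(x)\propto\exp\Big(\sum_{u<v}\theta_{uv}x_ux_v\Big),\qquad x\in\{\pm1\}^p.$$

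The graph $G(P)$ consists of the pairs with $\theta_{uv}\ne0$. The class $\mathcal I_{p,d}(\alpha,\beta)$ contains the models whose graphs have maximum degree at most $d$ and whose edges satisfy $\alpha\le|\theta_{uv}|\le\beta$.

For $b>0$, let $m=m(b)$ be the largest solution of $m=\tanh(bm)$, and put

$$\kappa=\kappa(b)=1-m^2.$$

Then $\kappa=1$ for $b\le1$. For $b>1$, the number $b\kappa$ is the slope of the strictly concave map $t\mapsto\tanh(bt)$ at its positive fixed point, and so is less than one. Hence

$$b\,\kappa(b)\le1,\quad\text{with equality only at }b=1.\tag{1}$$

### B. Change Detection

We use the formulation of [1]. A detector sees $n_1$ samples from $P$ and $n_2$ samples from $Q$, both in $\mathcal I_{p,d}(\alpha,\beta)$. Its risk is the worst-case false alarm probability when $G(P)=G(Q)$, plus the worst-case miss probability when $|G(P)\triangle G(Q)|\ge\Delta$. The weights of $P$ and $Q$ may differ under either hypothesis. Let $R_{\rm cd}(n_1,n_2)$ be the minimax risk, and let $n_{\rm cd}$ be the least $n$ with $R_{\rm cd}(n,n)<1/2$.

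Throughout the paper,

$$d\to\infty,\qquad d=p^{o(1)},\qquad 1\le\Delta=p^{\rho+o(1)},\quad 0\le\rho<\tfrac12.$$

This includes the range $\Delta\le p^{1/3}/2$ of [1]. Except in Corollary 3 and Lemma 3, we also assume that $\alpha d\to a$ and $\beta d\to b$, with $0<a\le b<\infty$. Sample sizes are measured in units of

$$n_\star=\frac{2\log p}{\alpha^2\kappa(b)^2}\asymp d^2\log p.$$

## III. Main Results

**Theorem 1.** *Suppose that $b\le1$ or $\beta\ge(1+2/d)\alpha$. If $\min(n_1,n_2)\le s^2n_\star$ for a fixed $0<s<\sqrt2-\sqrt\rho$, then $R_{\rm cd}(n_1,n_2)\to1$.*

**Theorem 2.** *Suppose that $a=b$ or $\rho\le(\sqrt2-1)^2$. If $\min(n_1,n_2)\ge s^2n_\star$ for a fixed $s>\sqrt2-\sqrt\rho$, then $R_{\rm cd}(n_1,n_2)\to0$.*

**Corollary 3.** *Let $\alpha,\beta$ vary arbitrarily with $p$, subject to $\beta\ge(1+2/d)\alpha$. Then*

$$\liminf\frac{n_{\rm cd}}{d^2\log p}\ge2(\sqrt2-\sqrt\rho)^2,$$

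*and the ratio converges to this value if and only if $\alpha d\to1$ and $\beta d\to1$. For arbitrary $0<\alpha\le\beta$, one still has $n_{\rm cd}=\Omega(d^2\log p)$.*

*Comment:* The condition $\beta\ge(1+2/d)\alpha$ only prevents the weights from being pinned to a single magnitude. It holds for every fixed ratio $\beta/\alpha>1$, and it also permits $a=b$.

*Proof Sketch:* Complete proofs are in the appendices.

- Theorem 1: For $b>1$ we start from a ferromagnet on an expander, so that almost all spins share one phase. We add an edge between two random nodes and slightly weaken their other edges to cancel the change in their local fields. Only the product of their fluctuations then reveals the edge, and this product has variance $\kappa^2$.
- Theorem 2: No model in the class freezes a spin more than the Curie–Weiss model does. A product of residuals therefore carries information at least $\kappa^2$ about each edge. We compute these products accurately without knowing either graph, and look for a pair whose two scores fit neither a common edge nor a common non-edge.

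### A. Remarks

1) Fix $\beta/\alpha>1$ and vary the temperature. Where both theorems apply, the cost is proportional to $(b\kappa(b))^{-2}$. This equals $b^{-2}$ up to $b=1$, has a corner there, and grows exponentially for large $b$. Halving the critical coupling multiplies the cost by $4$. Doubling it multiplies the cost by about $36$.

2) For $b\le1$, Theorem 1 of [1] gives the coefficient $1-3\rho$ in front of $\alpha^{-2}\log p$. For equal weights the true coefficient is $2(\sqrt2-\sqrt\rho)^2$. It is $4$ at $\rho=0$, and about $1.40$ at $\rho=1/3$, where the earlier bound vanishes.

3) The factor $\log^2d$ in the floor of [1] can be removed. At the crossover $\lambda=\log d/d$, Lemma 3 shows that the cost is already $\Omega(d^{5/2}\log p/\log^2d)$.

4) The proof of Theorem 1 allows the detector to know $P$. Where both theorems apply, this knowledge is therefore worth nothing to first order.

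### B. Comparison with Structure Learning Bounds

Let $n_{\rm sl}$ be the least sample size at which some estimator satisfies $\mathbb E|\hat G\triangle G(P)|\le\Delta/20$ throughout the class. This accuracy suffices for learning and then comparing. Indeed, by Markov's inequality, declaring a change when the two estimates differ in at least $\Delta/2$ edges has risk at most $2/5$.

**Theorem 4.** *If $b\le1$ or $\beta\ge(1+2/d)\alpha$, then*

$$n_{\rm sl}=(1+o(1))\big(\sqrt{2-\rho}+\sqrt{1-\rho}\big)^2n_\star.$$

Under the hypotheses of Theorems 1 and 2 together, we obtain

$$\frac{n_{\rm sl}}{n_{\rm cd}}\to\left(\frac{\sqrt{2-\rho}+\sqrt{1-\rho}}{\sqrt2-\sqrt\rho}\right)^2.$$

The temperature cancels. The ratio is $3/2+\sqrt2\approx2.91$ at $\rho=0$, and about $6.34$ at $\rho=1/3$. Thus testing is strictly easier than learning in this regime, by an explicit constant factor.

## IV. Discussion

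The results leave three gaps.

First, when $\alpha=\beta$ and $b>1$, we determine the sample complexity only up to a constant factor. The small adjustments that cancel the local fields are then unavailable, and we do not know whether the optimum stays at $b=1$.

Second, the constant is open for $a<b$ and $\rho>(\sqrt2-1)^2$. There, a common edge that is strong in one model and weak in the other can imitate a changed edge.

Third, our detector uses an exhaustive search. Whether a polynomial-time method attains the same constant is open.

## Appendix A. Lower Bounds

### A. The Ensemble

If $b\le1$, let $H$ be the empty graph on $N=p$ nodes, and put $Y_u=0$.

If $b>1$, let $H$ be a $D$-regular graph on $N\sim p$ of the nodes, with $D\le d-1$ and $D\sim d$, whose adjacency matrix satisfies

$$\|A_H/D-\mathbf 1\mathbf 1^{\mathsf T}/N\|=o(1).\tag{2}$$

Such graphs exist. For each fixed even $d_0\ge4$, there are $d_0$-regular graphs of every large order whose nontrivial eigenvalues have magnitude at most $3\sqrt{d_0}$ [17]. Replace each node by $\lfloor(d-1)/d_0\rfloor$ copies and each edge by a complete bipartite graph, and let $d_0$ grow slowly. Let $Y_u$ be the average spin over the $H$-neighbours of $u$. Nodes outside $H$ remain isolated and are ignored.

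The background model $P$ gives weight $\beta$ to each edge of $H$. To *plant* a pair $(u,v)$ is to multiply the density by $e^{\alpha\phi_{uv}}$ and renormalise, where

$$\phi_{uv}=X_uX_v-X_uY_u-X_vY_v.$$

This adds an edge of weight $\alpha$ and, when $b>1$, lowers the other weights at $u$ and $v$ by $\alpha/D$.

A *planted model* arises by planting at most $M=\lfloor N/d^2\rfloor$ pairs whose endpoints are all distinct and pairwise non-adjacent in $H$. The hypothesis of Theorem 1 puts every planted model in $\mathcal I_{p,d}(\alpha,\beta)$. A node is *free* if it is neither an endpoint nor an $H$-neighbour of one. All but $o(N)$ nodes are free.

**Lemma 1.** *The following hold in every planted model.*

*(i) If $F(x)=F(-x)$, and flipping spin $i$ changes $F$ by at most $c_i$, then $\operatorname{Var}F\le C\sum_ic_i^2$.*

*(ii) There is a set of $N-o(N)$ free nodes, called typical, such that any two non-adjacent typical nodes satisfy*

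$$\operatorname{Var}\phi_{uv}=\kappa^2+o(1),\qquad\operatorname{Var}\mathbb E[\phi_{uv}\mid X_{-v}]=o(1).$$

*Proof.* For $b\le1$, part (i) is the Efron–Stein inequality and (ii) is immediate. Let $b>1$. Planting changes the interaction matrix by a matrix with absolute row sums at most $2\alpha$. So the interaction matrix is $(\beta D/N)\mathbf 1\mathbf 1^{\mathsf T}+J$, with $\|J\|=o(1)$.

(i) Apply the Hubbard–Stratonovich transform to the rank-one part, as in [18]. The model becomes a mixture of the laws

$$P_y(x)=Z_y^{-1}\exp\Big(\tfrac12x^{\mathsf T}Jx+y\sum_ix_i\Big),$$

with mixing density $\pi(y)\propto Z_ye^{-Ny^2/(2\beta D)}$.

Eldan, Koehler and Zeitouni [19] prove that an Ising model with interaction matrix $0\preceq J'\prec I$ and any external field satisfies $(1-\|J'\|)\operatorname{Var}F\le\sum_i\mathbb E\operatorname{Var}(F\mid X_{-i})$. We take $J'=J+\|J\|I$ and write $\Sigma=\sum_ic_i^2$. Since $\sum_i|(Jx)_i|=o(N)$, this gives

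$$\operatorname{Var}_yF\le C\Sigma,\qquad(\log Z_y)''=\operatorname{Var}_y\sum_iX_i\le N(\operatorname{sech}^2y+o(1)).$$

Also $\log Z_y=N\log(2\cosh y)+o(N)$ uniformly in $y$. Hence $|y|$ lies in any fixed interval around $bm$ with probability $1-e^{-cN}$. By (1), on a short enough such interval we have $-(\log\pi)''\ge cN$. Conditioned on that interval, $|y|$ therefore has variance $O(1/N)$.

The function $y\mapsto\mathbb E_yF$ is even. Its derivative $\operatorname{Cov}_y(F,\sum_iX_i)$ and its oscillation are both $O(\sqrt{N\Sigma})$. Its variance under $\pi$ is thus $O(\Sigma)$, and the law of total variance gives (i).

(ii) Let $\bar X$ be the average spin. The energy is $bN\bar X^2/2+o(N)$ uniformly, so Stirling's formula gives $|\bar X|\to m$ in probability. By (2), $\sum_u(Y_u-\bar X)^2=o(N)$ pointwise. Thus all but $o(N)$ free nodes have $\|Y_u-\bar X\|=o(1)$, and we call these typical.

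For a typical node, $\nu_u=\mathbb E[X_u\mid X_{-u}]=\tanh(\beta DY_u)$ also satisfies $\|\nu_u-\bar X\|=o(1)$. Up to an $L^2$ error of $o(1)$, therefore,

$$\phi_{uv}=(X_u-\nu_u)(X_v-\nu_v)-m^2.$$

The product has conditional mean zero given $X_{-v}$. Its second moment is $\mathbb E(1-\nu_u^2)(1-\nu_v^2)\to\kappa^2$. ∎

We use one further estimate. Suppose $\phi$ is bounded with variance $\kappa^2+o(1)$, and let $\ell=e^{\tau\alpha\phi}/\mathbb Ee^{\tau\alpha\phi}$ for a fixed $\tau$. For fixed $q>1$, Taylor expansion gives $\log\mathbb E\ell^q=\frac12q(q-1)\tau^2\alpha^2\kappa^2+o(\alpha^2)$. The corresponding likelihood ratio $L$ of $n\le s^2n_\star$ samples thus satisfies

$$\|L\|_q\le p^{(q-1)\tau^2s^2+o(1)}.\tag{3}$$

### B. Proof of Theorem 1

**Lemma 2.** *Fix $s\in[1/\sqrt2,\sqrt2)$ and let $n\le s^2n_\star$. Let $Q$ be a planted model with fewer than $M$ pairs. One can plant a further random pair so that the resulting model $Q^+$ satisfies*

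$$d_{\rm TV}\big(\mathbb E[(Q^+)^{\otimes n}],Q^{\otimes n}\big)\le p^{-(\sqrt2-s)^2+o(1)}.$$

*Proof.* Greedily choose disjoint sets $U,V$ of typical nodes, each of size $T=p^{1-o(1)}$, whose union is independent in $H$. Plant a uniform pair from $U\times V$. Let $\ell_{uv}$ and $L_{uv}$ be the one-sample and $n$-sample likelihood ratios. We must bound $\|T^{-2}\sum L_{uv}-1\|_1$ under $Q^{\otimes n}$.

Given all observations outside $U\cup V$, the data columns indexed by $U\cup V$ are independent. Let $E_u$ denote conditional averaging over column $u$, and write

$$L_{uv}=(1-E_u)(1-E_v)L_{uv}+(1-E_u)E_vL_{uv}+E_u(1-E_v)L_{uv}+E_uE_vL_{uv}.$$

We average each term over $(u,v)$.

*First term.* For independent centred variables and $1\le q\le2$, the von Bahr–Esseen inequality [20] states that $\mathbb E|\sum\zeta_i|^q\le2\sum\mathbb E|\zeta_i|^q$. Apply it conditionally over $u$ and then over $v$, with $q=\sqrt2/s$. By (3), the average has $L^q$ norm at most

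$$CT^{2/q-2}p^{(q-1)s^2+o(1)}=p^{-(\sqrt2-s)^2+o(1)}.$$

*Middle terms.* We have $\ell_{uv}=1+\alpha(\phi_{uv}-\mathbb E\phi_{uv})+O(\alpha^2)$. Lemma 1(ii) gives $\operatorname{Var}\mathbb E[\ell_{uv}\mid X_{-v}]=o(\alpha^2)$, so $\|E_vL_{uv}\|=p^{o(1)}$. The terms $(1-E_u)E_vL_{uv}$ with different $u$ are orthogonal, so their average has norm at most $p^{-1/2+o(1)}$. The third term is symmetric.

*Last term.* This is $\prod_{t\le n}(1+\gamma_{uv}(X^{(t)}))$, where $\gamma_{uv}$ is even, bounded and centred, with variance $o(\alpha^2)$. Each $\gamma_{uv}$ depends on at most $2d$ spins, and each spin enters at most $dT$ of them. Let $\Gamma$ be their covariance matrix. Applying Lemma 1(i) and Cauchy–Schwarz to their linear combinations gives $\|\Gamma\|\le Cd^2T$. Since $\operatorname{tr}\Gamma\le T^2$,

$$T^{-4}\sum_{e,f}\Gamma_{ef}\le Cd^2/T,\qquad T^{-4}\sum_{e,f}\Gamma_{ef}^2\le Cd^2/T.$$

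The average of the last terms has mean one. As $n=p^{o(1)}$ and $n|\Gamma_{ef}|=o(\log p)$, its variance is

$$T^{-4}\sum_{e,f}\big((1+\Gamma_{ef})^n-1\big)\le T^{-4}\sum_{e,f}\big(n\Gamma_{ef}+n^2\Gamma_{ef}^2e^{n|\Gamma_{ef}|}\big)\le p^{-1+o(1)}.$$

Since $(\sqrt2-s)^2\le1/2$, the lemma follows. ∎

To prove Theorem 1, we may increase $s$ so that $s\ge1/\sqrt2$. Put $n=\min(n_1,n_2)$. Starting from $P$, apply Lemma 2 a total of $\Delta$ times. The resulting random model $Q$ has $\Delta$ new edges, and the triangle inequality gives

$$d_{\rm TV}(\mathbb EQ^{\otimes n},P^{\otimes n})\le p^{\rho-(\sqrt2-s)^2+o(1)}\to0.$$

Draw the larger dataset from $P$, and the smaller from either $P$ or $Q$. The two error probabilities of any detector then sum to at least $1-o(1)$. ∎

### C. The Lower Bound in Theorem 4

Suppose that $\hat G$ has expected error at most $\Delta$ using $n\le s^2n_\star$ samples, where $s<\sqrt{2-\rho}+\sqrt{1-\rho}$. Plant a uniformly random valid list of $M$ pairs. Call the result $Q_1$, and let $Q_0$ omit the last pair $e$.

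By exchangeability, the average probability of missing $e$ under $Q_1$ is at most $\Delta/M$. Given the other pairs, $e$ is uniform over $(1-o(1))\binom N2$ non-edges of $Q_0$. So the average probability of reporting $e$ under $Q_0$ is $O(\Delta/N^2)$, and both ends of $e$ are typical for $Q_0$ with probability $1-o(1)$. By Markov's inequality, some list with typical ends satisfies

$$Q_0^{\otimes n}(e\in\hat G)\le p^{-(2-\rho)+o(1)},\qquad Q_1^{\otimes n}(e\notin\hat G)\le p^{-(1-\rho)+o(1)}.$$

Choose $\tau\in(0,1)$ with $\tau s<\sqrt{2-\rho}$ and $(1-\tau)s<\sqrt{1-\rho}$, and put $Q_\tau\propto e^{\tau\alpha\phi_e}Q_0$. For $j\in\{0,1\}$ and any event $A$, Hölder's inequality and (3) give

$$Q_\tau^{\otimes n}(A)\le p^{(q-1)(\tau-j)^2s^2+o(1)}\,Q_j^{\otimes n}(A)^{(q-1)/q}.$$

For $q$ close to one, both $\{e\in\hat G\}$ and its complement have vanishing probability under $Q_\tau^{\otimes n}$. This is a contradiction. ∎

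### D. Proof of Corollary 3

**Lemma 3.** *For arbitrary $0<\alpha\le\beta$ and large $p$,*

$$n_{\rm cd}\ge\frac{1-2\rho}{64}\,\alpha^{-2}e^{\alpha d/2}\log p.$$

*Proof.* Take $K_{D,D}$ with $D=d-2$ and all weights $\alpha$. Modify it by adding $\alpha\phi$ to the energy, where $\phi=(X_1-X_2)(X_3-X_4)$ for four nodes on one side. Both models belong to the class.

Let $h$ be the common local field on that side, and let $\mathbb E_{\rm u}$ denote expectation under uniform spins. By Jensen's inequality, and then by keeping only the all-plus configuration,

$$\mathbb E\operatorname{sech}h=\frac{\mathbb E_{\rm u}\cosh^{D-1}h}{\mathbb E_{\rm u}\cosh^Dh}\le(\mathbb E_{\rm u}\cosh^Dh)^{-1/D}\le4e^{-\alpha D}.$$

Now $\mathbb E\phi=0$ and $\mathbb P(X_1\ne X_2)=\frac12\mathbb E\operatorname{sech}^2h$. For $d\ge20$, the $\chi^2$-divergence of the modified model from the original therefore satisfies

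$$\chi^2\le\mathbb E(e^{\alpha\phi}-1)^2\le2(e^{4\alpha}-1)^2e^{-\alpha D}\le32\alpha^2e^{-\alpha d/2}.$$

Take $T=\lfloor p/2d\rfloor$ disjoint copies, and modify $\Delta$ random copies one after another. Each step moves the $n$-sample mixture by at most $(e^{n\chi^2}/(T-\Delta))^{1/2}$ in total variation. The sum of the steps vanishes if $n\chi^2\le\frac12(1-2\rho)\log p$. ∎

Since $e^{x/2}/x^2$ is bounded away from zero, the last claim of Corollary 3 follows. For the others, pass to a subsequence on which $\alpha d\to a$ and $\beta d\to b$ in $[0,\infty]$.

If $a\in\{0,\infty\}$, Lemma 3 shows that $n_{\rm cd}/(d^2\log p)\to\infty$. The same holds if $0<a<\infty$ and $b=\infty$: apply Theorem 1 to the subclass with $\beta=B/d$, and let $B$ grow.

Otherwise, Theorem 1 bounds the limit inferior below by $2(\sqrt2-\sqrt\rho)^2/(a\kappa(b))^2$. By (1), $a\kappa(b)<1$ unless $a=b=1$. In that case Theorem 2 gives equality. ∎

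## Appendix B. Upper Bounds

Split each dataset into a *pilot sample* of size $n_0\asymp d^2\log p$ and a *main sample* of size $n\sim s^2n_\star$. By taking the pilot fraction small, we preserve the strict inequality assumed on $s$. The two empirical averages are written $\hat{\mathbb E}_0$ and $\hat{\mathbb E}$. Here "w.h.p." means with probability $1-O(p^{-3})$.

We first work with one model, whose rows are $\theta_u$. Put

$$f_w=\tanh(w\cdot X),\qquad h_u=\theta_u\cdot X,\qquad\varepsilon_u=X_u-f_{\theta_u}.$$

Then $\mathbb E[\varepsilon_u\mid X_{-u}]=0$. A superscript, as in $f^A$ or $f^{uv}$, means that the indicated coordinates of $X$ are set to zero.

### A. Scores with Known Local Fields

**Lemma 4.** *For all $u,v$, we have $I_{uv}:=\mathbb E[\operatorname{sech}^2h_u\operatorname{sech}^2h_v]\ge\kappa^2-o(1)$.*

*Proof.* For $i\ne j$, the residual $\varepsilon_i$ is within $|\theta_{ij}|$ of a function of $X_{-j}$. Hence $|\mathbb E\varepsilon_i\varepsilon_j|\le|\theta_{ij}|$, and

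$$\Big\|\sum_j\theta_{uj}\varepsilon_j\Big\|^2\le\beta^2(d+d^2\beta)=o(1).$$

The functions $\tanh^2\sqrt t$ and $\log\cosh\sqrt t$ are concave, since their derivatives decrease. Let $\bar h=\max_u\|h_u\|$. From $h_u=\sum_j\theta_{uj}(\tanh h_j+\varepsilon_j)$ and Jensen's inequality,

$$\bar h\le\beta d\tanh\bar h+o(1).$$

Thus $\bar h\le bm+o(1)$. Two more applications of Jensen's inequality give

$$I_{uv}\ge\exp(-2\mathbb E\log\cosh h_u-2\mathbb E\log\cosh h_v)\ge\operatorname{sech}^4\bar h\ge\kappa^2-o(1).\qquad∎$$

Define

$$\psi_{uv}(w,w')=(X_u-f_w^{uv})(X_v-f_{w'}^{uv}),\qquad\psi^*_{uv}=\psi_{uv}(\theta_u,\theta_v).$$

Write $y=f_{\theta_u}^{uv}$, $y'=f_{\theta_v}^{uv}$ and $\tau=\tanh\theta_{uv}$. Given the other spins, the law of $(X_u,X_v)$ is proportional to $(1+yx_u)(1+y'x_v)(1+\tau x_ux_v)$. The conditional mean of $\psi^*_{uv}$ is therefore $\tau(1-y^2)(1-y'^2)/(1+\tau yy')$. Moreover, any three spins, given the rest, are within $O(1/d)$ in total variation of being independent. For distinct $u,v,v'$ we obtain

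$$\mathbb E\psi^*_{uv}=\theta_{uv}I_{uv}+O(d^{-2}),\quad\operatorname{Var}\psi^*_{uv}=I_{uv}+O(d^{-1}),\quad\operatorname{Cov}(\psi^*_{uv},\psi^*_{uv'})=O(d^{-1}).\tag{4}$$

Define the scale, signal and noise by

$$\sigma_{uv}=\sqrt{\frac{2I_{uv}\log p}{n}}\asymp\frac1d,\qquad\mu_{uv}=\frac{\theta_{uv}I_{uv}}{\sigma_{uv}},\qquad\xi_{uv}=\frac{(\hat{\mathbb E}-\mathbb E)\psi^*_{uv}}{\sigma_{uv}}.$$

Non-edges have $\mu_{uv}=0$. By Lemma 4, edges have $s-o(1)\le|\mu_{uv}|\le C$.

**Lemma 5.** *(i) For fixed $K$ and $t>0$, and distinct $u,v_1,\dots,v_K$,*

$$\mathbb P\big(|\xi_{uv_i}|\ge t\text{ for all }i\big)\le p^{-Kt^2+o(1)}.$$

*(ii) Fix $\eta>0$ and a nonempty set of at least $p^{\rho-o(1)}$ edges. With probability $1-o(1)$, one of them has $\operatorname{sgn}(\theta_{uv})\xi_{uv}\ge\sqrt\rho-\eta$.*

*Proof.* (i) For each choice of signs, $\sqrt{2n\log p}\sum_i\pm\xi_{uv_i}$ is a sum of $n$ independent bounded centred variables. By (4), each has variance $K+o(1)$. Apply Bernstein's inequality, using $\log p=o(n)$.

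(ii) If $\rho=0$, any one edge works, since $\operatorname{Var}\xi_{uv}\to0$. Otherwise assume $\eta<\sqrt\rho$. Extract an induced matching from the set, losing a factor of at most $2d^2$. Condition on all observations outside the matching, which makes its scores independent.

The conditional means of $\psi^*_{uv}$ are $O(1/d)$ pointwise. By Hoeffding's inequality, w.h.p. their averages are within $O(d^{-2})$ of $\mathbb E\psi^*_{uv}$, and the average conditional variances are $I_{uv}+o(1)$.

We now use Kolmogorov's lower exponential bound [21, Thm. 5.2.2]. A sum of independent, uniformly bounded, centred variables with total variance $V$ exceeds $x\sqrt V$ with probability at least $e^{-(1+o(1))x^2/2}$, provided $x\to\infty$ and $x=o(\sqrt V)$. Thus each of $p^{\rho-o(1)}$ independent trials succeeds with probability at least $p^{-(\sqrt\rho-\eta)^2-o(1)}$, which proves the claim. ∎

### B. Estimating the Local Fields

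Let $\mathcal W$ consist of the vectors with at most $2d$ nonzero entries, each of magnitude at most $\beta$. Put

$$\mathcal G=\{f_w-f_{w'}:w,w'\in\mathcal W\},\qquad\mathcal G_\Lambda=\{g\in\mathcal G:\|g\|^2\le\Lambda/d\},\qquad\|g\|_{\rm e}^2=\hat{\mathbb E}_0g^2.$$

The class $\mathcal G$ has a $d^{-3}$-net in the supremum norm with $e^{O(d\log p)}$ elements. Union bounds over $\mathcal G$ are taken over this net. The rounding error is smaller than every tolerance below.

**Lemma 6.** *For fixed $\Lambda$, the following hold w.h.p.*

*(i) For all $g\in\mathcal G$, each of $\|g\|$ and $\|g\|_{\rm e}$ is at most twice the other plus $Cd^{-1/2}$.*

*(ii) $\sup_{g,g'\in\mathcal G_\Lambda}|(\hat{\mathbb E}_0-\mathbb E)gg'|=o(1/d)$.*

*Proof.* Bernstein's inequality gives $|(\hat{\mathbb E}_0-\mathbb E)g^2|\le C(\|g\|d^{-1/2}+d^{-1})$ uniformly. This implies (i).

For (ii) we use Maurey's sampling argument. The vectors in $\mathcal W$ have $\ell_1$ norm at most $2d\beta=O(1)$. So $w\cdot x$ is the mean of a random function taking values in $\{0,\pm2d\beta x_1,\dots,\pm2d\beta x_p\}$. An average of $j$ independent copies has fourth-moment error $O(j^{-2})$ at every $x$. Hence, for $4d^{-3}\le\epsilon\le4$, the class $\mathcal G_\Lambda$ has an $\epsilon$-net in the empirical $L^4$ norm of logarithmic size at most $C\min(\epsilon^{-2},d)\log p$.

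On the event in (i), members of $\mathcal G_\Lambda$ have empirical $L^4$ norm $O(d^{-1/4})$, because they are bounded. Products of net points thus form a $Cd^{-1/4}\epsilon$-net of the products $gg'$ in the empirical $L^2$ norm. Symmetrisation and Dudley's entropy bound [22] show that the expected supremum in (ii) is at most

$$Cd^{-1/4}\sqrt{\frac{\log p}{n_0}}\int_0^4\min(\epsilon^{-1},\sqrt d)\,d\epsilon+O(d^{-3})=O(d^{-5/4}\log d).$$

The products are bounded and have variance $O(1/d)$. By Bousquet's inequality [22, Ch. 12], w.h.p. the supremum is at most twice its mean plus $C\sqrt{\log p/(dn_0)}+C\log p/n_0$. This is $o(1/d)$. ∎

Set $k=\lfloor d^{1/8}\rfloor$. The next lemma is the main step. It produces errors of the usual size, no large group of which is aligned with a common function.

**Lemma 7.** *From the pilot sample one can compute vectors $\tilde\theta_v\in\mathcal W$ whose errors $e_v=f_{\theta_v}-f_{\tilde\theta_v}$ satisfy the following w.h.p., for each fixed $\Lambda$.*

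*(i) $\max(\|e_v\|,\|e_v\|_{\rm e})\le C_0d^{-1/2}$ for all $v$.*

*(ii) For every $g\in\mathcal G_\Lambda$, all but at most $k$ nodes $v$ have $|\mathbb Ege_v|=o(1/d)$, uniformly in $g$.*

*Proof.* Consider families $(w_v)_{v\le p}$ in $\mathcal W$ in which the $v$th entry of $w_v$ is zero. Call such a family *admissible* if, for all $g\in\mathcal G$ and all node sets $A$ with $1\le|A|\le k$,

$$\sum_{v\in A}\big|\hat{\mathbb E}_0[(X_v-f_{w_v})g^A]\big|\le C_1\sqrt{|A|/d}\,\big(\|g^A\|_{\rm e}+d^{-1}\big).\tag{5}$$

We claim that the true family is admissible w.h.p. when $C_1$ is large. Condition on the spins outside $A$, which fixes $g^A$. The law of $X_A$ has density at most $e^{k^2\beta}\le2$ with respect to the product law with means $f^A_{\theta_v}$. A signed sum $\sum_{v\in A}\pm\varepsilon_v$ is centred, and is within $k^2\beta\le1$ of $\sum_{v\in A}\pm(X_v-f^A_{\theta_v})$. It is therefore sub-Gaussian with variance proxy $C|A|$.

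It follows that $\sum_{v\in A}\pm\hat{\mathbb E}_0[\varepsilon_vg^A]$ is conditionally sub-Gaussian with variance proxy $C|A|\|g^A\|_{\rm e}^2/n_0$. A union bound over the $e^{O(d\log p)}$ choices of $A$, signs and $g$ proves the claim.

Let $(\tilde\theta_v)$ be any admissible family, or zero if there is none. Combining (5) for this family and for the true one gives

$$\sum_{v\in A}|\hat{\mathbb E}_0e_vg^A|\le2C_1\sqrt{|A|/d}\,\big(\|g^A\|_{\rm e}+d^{-1}\big).$$

Taking $A=\{v\}$ and $g=e_v$, and using Lemma 6(i), proves (i).

For (ii), let $A$ consist of the $k$ nodes with the largest $|\mathbb Ege_v|$. We have $|g-g^A|\le2k\beta$. The last display and Lemma 6 then give

$$\frac1k\sum_{v\in A}|\mathbb Ege_v|\le\frac{C}{d\sqrt k}+\frac{Ck}{d^{3/2}}+o(1/d)=o(1/d).$$

The value at any node outside $A$ is at most this average. ∎

Let $\hat I_{uv}=\hat{\mathbb E}[(1-f_{\tilde\theta_u}^2)(1-f_{\tilde\theta_v}^2)]$ and $\hat\sigma_{uv}=(2\hat I_{uv}\log p/n)^{1/2}$. Our observable scores are

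$$Z_{uv}(w)=\hat{\mathbb E}\psi_{uv}(w,\tilde\theta_v)/\hat\sigma_{uv}.$$

**Lemma 8.** *For each $u$, let $\mathcal F_u\subset\mathcal W$ be a family of $p^{O(k)}$ vectors determined by the models and the pilot data. Suppose that $g=f_{\theta_u}-f_w\in\mathcal G_\Lambda$ for every $w\in\mathcal F_u$. Then w.h.p., uniformly in $u\ne v$ and $w\in\mathcal F_u$,*

$$Z_{uv}(w)=\mu_{uv}+\xi_{uv}+O(d\,|\mathbb Ege_v|)+o(1).$$

*Proof.* Condition on the pilot data. We have

$$\psi_{uv}(w,\tilde\theta_v)-\psi^*_{uv}=(X_u-f^{uv}_{\theta_u})e_v^{uv}+g^{uv}(X_v-f^{uv}_{\theta_v})+g^{uv}e_v^{uv}.$$

Given the spins other than $u,v$, the two residuals have means $O(1/d)$. The right side therefore has mean $\mathbb Ege_v+O(d^{-3/2})$. It is bounded and has variance $O(1/d)$. By Bernstein's inequality and a union bound, its empirical average is within $O(\sqrt k\,d^{-3/2}+kd^{-2})=o(1/d)$ of its mean.

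Finally, Lemma 7(i) and Hoeffding's inequality give $\hat I_{uv}=I_{uv}+o(1)$, and Lemma 5(i) gives $\max|\xi_{uv}|=O(1)$ w.h.p. Dividing by $\hat\sigma_{uv}$ completes the proof. ∎

We next refit on a given support. For $u\notin S$ and $|S|\le2d$, let $w_u^S$ minimise the convex loss

$$\mathcal L_u(w)=\hat{\mathbb E}_0[\log\cosh(w\cdot X)-X_u\,w\cdot X]$$

over the $w\in\mathcal W$ supported on $S$. Write $g_u^S=f_{\theta_u}-f_{w_u^S}$.

**Lemma 9.** *W.h.p., the following hold for all $u$.*

*(i) $\|g_u^{\partial u}\|_{\rm e}=o(d^{-1/2})$.*

*(ii) If $|S\triangle S'|\le3k$ and $\|g_u^S\|_{\rm e}=O(d^{-1/2})$, then $\|g_u^S-g_u^{S'}\|_{\rm e}=o(d^{-1/2})$.*

*By Lemma 6, both conclusions also hold in the norm $\|\cdot\|$.*

*Proof.* (i) Let $z=(\theta_u-w_u^{\partial u})\cdot X$. First-order optimality gives $\hat{\mathbb E}_0[g_u^{\partial u}z]\le-\hat{\mathbb E}_0[\varepsilon_uz]$. Since the fields are bounded, $g_u^{\partial u}z\ge cz^2$ and $|g_u^{\partial u}|\le|z|$.

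Given the other columns, the values of $\varepsilon_u$ are independent, centred and bounded. Their projection onto the span of the at most $d$ columns in $\partial u$ has squared length $O(d+\log p)$, w.h.p. for all $u$. Hence $\|z\|_{\rm e}^2=O((d+\log p)/n_0)=o(1/d)$.

(ii) For $j\ne u$, Hoeffding's inequality applied to $\varepsilon_uX_j$ gives

$$|\partial_j\mathcal L_u(w)|\le\|f_{\theta_u}-f_w\|_{\rm e}+O(1/d).$$

Put $w=w_u^S$, $w'=w_u^{S'}$ and $\delta=\|f_w-f_{w'}\|_{\rm e}$. Apply the optimality condition for $w$ to the restriction of $w'$ to $S$, and that for $w'$ to the restriction of $w$ to $S'$. The restrictions remove $\ell_1$ mass at most $3k\beta$. Adding the two conditions, and using that $\tanh$ is increasing and 1-Lipschitz, gives

$$\delta^2\le(\nabla\mathcal L_u(w)-\nabla\mathcal L_u(w'))\cdot(w-w')\le Ck\beta\,(d^{-1/2}+\delta).$$

Thus $\delta^2=O(kd^{-3/2})=o(1/d)$. ∎

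### C. Proof of Theorem 2

Primes now denote the quantities belonging to $Q$. Since $\rho<1/2$, we have $s>1/\sqrt2$. Fix $t\in(1/\sqrt2,s)$, and then a sufficiently small $\eta>0$. The detector has three steps.

1) Form the lists
$$S_u=\{v\ne u:|Z_{uv}(\tilde\theta_u)|\ge t\text{ and }|Z'_{uv}(\tilde\theta'_u)|\ge t\}.$$
Declare a change if some list has more than $2d$ members.

2) In each dataset, compute $\hat\theta_u=w_u^{S_u}$. Declare a change if $\|f_{\hat\theta_u}-f_{\tilde\theta_u}\|_{\rm e}>2C_0d^{-1/2}$ for some $u$ in either dataset.

3) Put $W_{uv}=Z_{uv}(\hat\theta_u)$ and $B_{uv}=\{\vartheta\hat I_{uv}/\hat\sigma_{uv}:\alpha\le|\vartheta|\le\beta\}$. Declare a change if some point $(W_{uv},W'_{uv})$ is farther than $\sqrt2+\eta$ from the origin and farther than $1+\eta$ from $B_{uv}\times B'_{uv}$.

*The lists.* Let $S_u^*=\partial u\cap\partial'u$. We claim that, under either hypothesis, w.h.p.

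$$|S_u\triangle S_u^*|\le3k\quad\text{for all }u.\tag{6}$$

Apply Lemmas 7(ii) and 8 with $g=e_u$. Apart from $2k$ nodes $v$, both scores in Step 1 equal signal plus noise plus $o(1)$.

Among the remaining nodes, one in $\partial u\cup\partial'u$ is misclassified only if $|\xi_{uv}|\ge\eta$ or $|\xi'_{uv}|\ge\eta$. By Lemma 5(i), the probability that some $u$ has $K$ such nodes in a given dataset is at most $p(2d)^Kp^{-K\eta^2+o(1)}$.

A node outside $\partial u\cup\partial'u$ is misclassified only if both noises exceed $t-\eta$ in magnitude. The datasets are independent, so the probability that some $u$ has $K$ such nodes is at most $p^{K+1-2K(t-\eta)^2+o(1)}$. Since $2(t-\eta)^2>1$, both bounds are $O(p^{-3})$ for a large fixed $K$. This proves (6).

*The final scores.* If Step 2 does not declare a change, then $\|g_u^{S_u}\|_{\rm e}\le3C_0d^{-1/2}$ for every $u$. Apply Lemma 8 to

$$\mathcal F_u=\{w_u^S:|S\triangle S_u^*|\le3k,\ \|g_u^S\|_{\rm e}\le3C_0d^{-1/2}\}.$$

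This family does not depend on the main samples, and by (6) it contains $\hat\theta_u$. Together with Lemmas 9(ii) and 7(i), this gives

$$W_{uv}=\mu_{uv}+\xi_{uv}+O\big(d\,|\mathbb E\,g_u^{S_u^*}e_v|\big)+o(1),\tag{7}$$

and likewise for $W'_{uv}$. The bias term in (7) is determined by the models and the pilot data.

*No change.* Here $S_u^*=\partial u$. By (6) and Lemma 9, w.h.p. Steps 1 and 2 do not declare a change, and every bias term in (7) is $o(1)$. Lemma 5(i) and independence give

$$\mathbb P(\xi_{uv}^2+\xi_{uv}'^2\ge z^2)\le p^{-z^2+o(1)}$$

for fixed $z$, by covering the exterior of the disc with finitely many quadrants.

For a non-edge to trigger Step 3, its noise vector must have length at least $\sqrt2+\eta-o(1)$. For an edge, $(\mu_{uv},\mu'_{uv})$ is within $o(1)$ of $B_{uv}\times B'_{uv}$, so the length must be at least $1+\eta-o(1)$. There are at most $p^2$ ordered non-edges and $pd$ ordered edges. The false alarm probability therefore tends to zero.

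*A change.* Condition on the pilot data. If $\|g_u^{S_u^*}\|_{\rm e}>4C_0d^{-1/2}$ for some $u$ in either dataset, then (6) and Lemma 9(ii) force Step 2 to declare a change w.h.p. We may therefore assume that all these functions lie in $\mathcal G_\Lambda$ for a fixed $\Lambda$.

Every node $u$ that touches a changed pair then touches one whose two bias terms in (7) are $o(1)$. If $u$ touches more than $2k$ changed pairs, this follows from Lemma 7(ii). Otherwise $S_u^*$ differs from each true neighbourhood in at most $2k$ nodes, and it follows from Lemma 9 and Cauchy–Schwarz.

At least $\Delta/d$ nodes touch changed pairs. After exchanging $P$ and $Q$ if necessary, we obtain a nonempty set of at least $\Delta/(4d)$ edges of $G(P)\setminus G(Q)$, each with an orientation in which both biases are $o(1)$. This set is independent of the main samples.

By Lemma 5(ii), with probability $1-o(1)$ one of these edges has $\operatorname{sgn}(\theta_{uv})\xi_{uv}\ge\sqrt\rho-\eta$. The first such edge is chosen independently of the main sample from $Q$, so its $\xi'_{uv}$ tends to zero in probability. Unless a change has already been declared, (7) gives

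$$|W_{uv}|\ge|\mu_{uv}|+\sqrt\rho-\eta-o(1),\qquad W'_{uv}=o(1).$$

Since $s+\sqrt\rho>\sqrt2$, this point is farther than $\sqrt2+\eta$ from the origin. Its second coordinate is at distance at least $s-o(1)$ from $B'_{uv}$. There are two cases.

- If $\rho\le(\sqrt2-1)^2$, then $s>1$, so Step 3 declares a change.
- If $a=b$, then $B_{uv}$ lies within $o(1)$ of $\{\pm\mu_{uv}\}$. The distance to $B_{uv}\times B'_{uv}$ is then at least $\sqrt{s^2+\rho}-\eta-o(1)$. Since $\sqrt{s^2+\rho}\ge(s+\sqrt\rho)/\sqrt2>1$, Step 3 again declares a change. ∎

### D. The Upper Bound in Theorem 4

Let $s>\sqrt{2-\rho}+\sqrt{1-\rho}$, and fix $t\in(1,s)$. From the single dataset, form $S_u=\{v\ne u:|Z_{uv}(\tilde\theta_u)|\ge t\}$. The proof of (6) applies with the bound $p^{K+1-K(t-\eta)^2+o(1)}$ for false inclusions. It gives $|S_u\triangle\partial u|\le3k$ w.h.p.

Refit on these lists and form $W_{uv}$ as above. By Lemmas 8 and 9, $W_{uv}=\mu_{uv}+\xi_{uv}+o(1)$ uniformly, w.h.p. Report the pairs $u<v$ with $|W_{uv}|\ge\sqrt{2-\rho}+\eta$. By Lemma 5(i), the expected number of errors is at most

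$$p^{2-(\sqrt{2-\rho}+\eta)^2+o(1)}+p^{1-(s-\sqrt{2-\rho}-\eta)^2+o(1)}+O(1/p).$$

For small $\eta$ this is $o(\Delta)$. ∎
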